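\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\biboptions{sort&compress}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\y}{\bm{y}}
\newcommand{\x}{\bm{x}}
\newcommand{\m}{\bm{m}}
\newcommand{\p}{\bm{p}}
\newcommand{\cc}{\bm{c}}
\newcommand{\ee}{\bm{e}}
\newcommand{\ph}{\bm{\varphi}}
\newcommand{\bph}{\bar{\bm{\varphi}}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\rt}{r_{\mathrm{t}}}
\newcommand{\rs}{r_{\mathrm{s}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{Approximate safe minimum circle circumnavigation: one compensator state, and the price of having none}
\author{Claude}
\date{Autonomous unpublished manuscript}

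\begin{abstract}
The known bearing-only algorithm for minimum circle circumnavigation keeps one compensator state per target. This paper asks how many states are needed, and what is lost when there are none. The targets are stationary, and the agent measures its own position and the labelled bearings exactly. It starts with a known positive safety margin, and it knows bounds on the location of the targets and on its initial distance, as well as a bound $R$ on the radius of their minimum circle. We prove that, for any number of targets, one state suffices to keep the agent safe and to regulate the enclosing distance and the tangential speed within any positive tolerance. No bearing rate is used. A smooth static feedback can still keep the agent safe and regulate the distance in this sense, but for two or more targets no locally Lipschitz static feedback can regulate the speed as well. For four or more targets we determine the loss exactly. As the distance tolerance tends to zero, the best ratio of lowest to highest tangential speed that static feedback can guarantee tends to $\sqrt{1-R^2/(R+d)^2}$, where $d$ is the desired enclosing distance.
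\end{abstract}

\end{frontmatter}

\section{Introduction}

Circumnavigation, in which an agent travels around one or more targets at a prescribed distance, is a basic task in monitoring and escorting. When only bearings are measured, the usual design has two parts. An estimator reconstructs the missing ranges, and a control protocol steers the agent around the estimated targets.

Such designs can be classified by the memory that they use. The estimator of \cite{deghat14} has two states for one target, and it is extended to groups of targets in \cite{deghat15,chun}. The scalar estimator of \cite{cao20} has one state per target and uses the bearing rate. Recently, \cite{sui} gave a realization of it for a single target that avoids the bearing rate, with an auxiliary state that grows without bound. In \cite{zheng}, a unicycle encloses a single target without an estimator, and its heading can be regarded as a state.

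For several targets, the shape of the orbit matters too. In \cite{cao21} the agent follows the convex hull of the targets at a fixed distance. Wang, Shi, Li and Song \cite{wang} introduced the minimum circle pattern, in which the orbit is concentric with the smallest circle covering the targets. They treat the problem as one of dynamic output feedback. With $n$ scalar compensators for $n$ targets, the agent stays away from the convex hull, and its distance and tangential speed converge to the desired values.

This formulation raises a question that, to our knowledge, has not been studied. \emph{Which of these objectives actually require a dynamic compensator, and of what order?} We answer it when arbitrarily small steady-state errors are allowed. We assume stationary targets, exact position and bearing measurements, a positive initial safety margin, and known bounds on the configuration. In particular, the radius of the minimum circle is at most $R$. The algorithm of \cite{wang} needs neither the margin nor the bounds, and it converges exactly, so our results complement it.

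Our constructions use several known ideas. Averaging of large, fast oscillations goes back to \cite{kurzweil}, and is used for extremum seeking and time-varying output feedback in \cite{durr,suttner}. Polynomial approximation in unknown parameters is the basis of ensemble control \cite{li,agrachev}. Storing information in the positions of memoryless robots is known in distributed computing \cite{diluna}. Our controllers have no clock, so the oscillations are driven by measured angles. The unknown rates of these angles then supply the ranges.

The paper makes three contributions in this setting. First, for every $n$, one bounded compensator state suffices to regulate both the distance and the velocity within any positive tolerance, safely and without bearing rates (Theorem~\ref{thm:one}). Second, a smooth static feedback regulates the distance within any positive tolerance, safely and at constant speed. Up to the tolerance, the tangential component is eventually at least the fraction
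\[
\sqrt{1-\frac{R^2}{(R+d)^2}}
\]
of that speed, where $d$ is the enclosing distance (Theorem~\ref{thm:static}). Third, for $n\ge4$ no locally Lipschitz static feedback guarantees a better speed ratio in the limit of small tolerance, and for $n=2,3$ the ratio still stays away from one (Theorem~\ref{thm:limit}). Hence the least compensator order is zero for one target and one for every larger number of targets.

Section~\ref{sec:pre} gives the notation and states the problem. Section~\ref{sec:main} constructs and analyzes the first-order compensator. Section~\ref{sec:static} treats static feedback. Section~\ref{sec:example} evaluates the bound in an example, and Section~\ref{sec:con} concludes.

\section{Preliminaries and problem statement}\label{sec:pre}

\subsection{Mathematical preliminaries and notations}

We identify $\mathbb{R}^2$ with $\mathbb{C}$, write $j$ for the imaginary unit, and write $\mathbb{U}$ for the set of unit vectors. A bar over a vector denotes clockwise rotation by $\pi/2$.

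\begin{definition}
We use the following notation, which mostly agrees with \cite{wang}.
\begin{description}
\item[$\y$, $X$:] the position of the agent and the configuration $X=(\x_1,\dots,\x_n)$ of the targets.
\item[$\rho_i$, $\ph_i$:] the distance and the unit vector from $\y$ to $\x_i$.
\item[$\cc$, $\rt$:] the center and the radius of the minimum circle of the targets.
\item[$\rho$, $\ph$:] the distance and the unit vector from $\y$ to $\cc$.
\item[$D$, $\bm\psi$:] the distance and the unit vector from $\y$ to the nearest point of the convex hull of the targets.
\item[$d$, $r$:] the desired enclosing distance and the desired radius $r=\rt+d$.
\item[$\alpha$, $\rs$:] the desired tangential speed $\alpha>0$ and the safety distance.
\item[$\p$, $\Omega$:] the state $\p=(\y,X)$ and the open set $\Omega=\{\p: D>0\}$.
\item[$\m$, $\mathcal{M}$:] the measurement $\m=(\y,\ph_1,\dots,\ph_n)\in\mathcal{M}=\mathbb{R}^2\times\mathbb{U}^n\subset\mathbb{R}^{2n+2}$.
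\end{description}
\end{definition}

The following facts of convex geometry are standard and are also used in \cite{wang}.

\begin{proposition}\label{prop:convex}
The center $\cc$ and the radius $\rt$ are continuous in $X$, and $\cc$ lies in the convex hull of the targets. In particular, $\rho-\rt\le D\le\rho$. On $\Omega$, the vector $\bm\psi$ is continuous, $\nabla_{\y}D=-\bm\psi$, and $\bm\psi\tr\ph_i>0$ for all $i$.
\end{proposition}

On $\Omega$, let $\beta_i,\beta_c,\beta_\psi\in(-\pi,\pi)$ be the counterclockwise angles from $\ph_1$ to $\ph_i,\ph,\bm\psi$. Put $\beta_-=\min_i\beta_i$ and $\beta_+=\max_i\beta_i$. By Proposition~\ref{prop:convex}, $\beta_+-\beta_-<\pi$, both $\beta_c$ and $\beta_\psi$ lie in $[\beta_-,\beta_+]$, and $\beta_\psi$ lies in
\[
I=(\beta_+-\pi/2,\ \beta_-+\pi/2)\subset(-\pi/2,\pi/2).
\]
The minimum circle covers the targets, so
\begin{equation}\label{eq:cone}
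|\beta_i-\beta_c|\le\arcsin(\rt/\rho)\quad\text{and}\quad\beta_c\in I\qquad\text{if }\rho>\rt .
\end{equation}

We say that the direction $e^{jb}\bph_1$ has \emph{heading} $b$. Introduce logarithmic polar coordinates by $\y=\x_1+e^{z+j\theta}$. The angle $\theta$ is measured modulo $2\pi$, since $\ph_1=-e^{j\theta}$. If $\dot\y=\alpha e^{jb}\bph_1$ with $b\in I$, then $\bph_i\tr\dot\y=\alpha\cos(b-\beta_i)>0$ for all $i$, and
\begin{gather}
\dot D=-\alpha\sin(b-\beta_\psi),\qquad \dot\rho=-\alpha\sin(b-\beta_c),\qquad \bph\tr\dot\y=\alpha\cos(b-\beta_c),\label{eq:rates}\\
\dot\theta=\frac{\alpha\cos b}{\rho_1}>0,\qquad \frac{\mathrm{d}z}{\mathrm{d}\theta}=-\tan b.\label{eq:polar}
\end{gather}

We also need two facts from Poincar\'e--Bendixson theory \cite[Chapter VII]{hartman}.

\begin{proposition}\label{prop:PB}
Consider a locally Lipschitz vector field on an open subset of the plane.
\begin{enumerate}[(1)]
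\item If a forward orbit stays in a compact subset of the domain and its $\omega$-limit set contains no equilibrium, then that set is a periodic orbit.
\item Suppose that an arc of an orbit, together with a transversal segment joining its two distinct endpoints, forms a Jordan curve. Then the parts of the orbit before and after the arc lie in different components of the complement of this curve.
\end{enumerate}
\end{proposition}

\subsection{Problem statements}

The targets are stationary and the agent is a single integrator. A \emph{controller of order $N$} is a time-invariant system
\[
\dot{\bm\xi}=\bm H(\bm\xi,\m),\qquad \dot\y=\bm F(\bm\xi,\m),\qquad \bm\xi\in\mathbb{R}^N,
\]
with locally Lipschitz $\bm H$ and $\bm F$. The initial value $\bm\xi(0)$ may depend on $\m(0)$. A controller of order zero is a \emph{static feedback}. A controller may depend on $n$, on the required accuracy, and on the constants below, but not on $X$.

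\begin{assumption}\label{as:const}
The constants satisfy $0<\rs<d_0<d$, $R>0$ and $B\ge2(R+d)$.
\end{assumption}

\begin{assumption}\label{as:init}
The initial state lies in the compact set
\[
K=\{\p:\ \rt\le R,\ \|\cc\|\le B,\ D\ge d_0,\ \rho\le B\}.
\]
\end{assumption}

\begin{definition}\label{def:solve}
Let $0<\alpha_1\le\alpha_2$. A controller has \emph{tolerance $\varepsilon$ and speed range $[\alpha_1,\alpha_2]$} if, for every initial state in $K$, the solution exists for all $t\ge0$ and
\begin{enumerate}[1)]
\item $D(t)\ge\rs$ for all $t\ge0$;
\item $\limsup_{t\to\infty}|\rho(t)-r|\le\varepsilon$;
\item $\alpha_1\le\liminf_{t\to\infty}\bph\tr\dot\y$ and $\limsup_{t\to\infty}\bph\tr\dot\y\le\alpha_2$.
\end{enumerate}
\end{definition}

With $\varepsilon=0$ and $\alpha_1=\alpha_2=\alpha$, these are the safety and circumnavigation objectives of \cite{wang}. We do not require estimates of the individual targets. There are two problems.
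\begin{enumerate}[1)]
\item Call an order \emph{sufficient} if, for every $\varepsilon\in(0,1)$, some controller of that order has tolerance $\varepsilon$ and speed range $[(1-\varepsilon)\alpha,(1+\varepsilon)\alpha]$. Find the least sufficient order.
\item Let $\kappa_n(\varepsilon)$ be the supremum of $\alpha_1/\alpha_2$ over all static feedbacks with tolerance $\varepsilon$ and speed range $[\alpha_1,\alpha_2]$. Find the monotone limit $\kappa_n=\lim_{\varepsilon\downarrow0}\kappa_n(\varepsilon)$.
\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{Proposed algorithm}

We first define the heading that the agent would use if it knew the targets. The analysis takes place in the compact set
\[
K'=\{\p:\ \rt\le R,\ \|\cc\|\le B,\ D\ge\rs,\ \rho\le2B\}\supset K .
\]
Let $w=\rho-\rt$, and define
\[
b_0=\begin{cases}\beta_\psi,& w\le0,\\ \min\{\beta_\psi,\beta_c\},& w=d_0,\\ \beta_c,& w\ge d,\end{cases}
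\]
interpolating these expressions linearly in $w$ on $[0,d_0]$ and on $[d_0,d]$. By \eqref{eq:cone}, $b_0$ is a continuous function on $\Omega$ with values in $I\cap[\beta_-,\beta_+]$. By compactness there is $\gamma>0$ such that, on $K'$, the distance from $b_0$ to the ends of $I$ is at least $3\gamma$. For a fixed $\eta\in(0,\gamma]$, the \emph{reference heading} and its slope are
\begin{equation}\label{eq:ref}
b^*=b_0+\eta\tanh(\rho-r),\qquad G=-\tan b^* .
\end{equation}
On $K'$, the heading $b^*$ lies in $I$ at distance at least $2\gamma$ from its ends, and $b^*=\beta_c$ when $\rho=r$.

The only state $\xi$ of the compensator is the actual heading. The control protocol is
\begin{equation}\label{eq:protocol}
\dot\y=\alpha e^{j\xi}\bph_1,\qquad \xi(0)=\tfrac12\bigl(\beta_-(0)+\beta_+(0)\bigr),
\end{equation}
and the compensator is $\dot\xi=H(\xi,\m)$, where
\begin{equation}\label{eq:comp}
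H=\sum_{l=1}^{L}\sqrt{2^l\omega}\,\bigl[\cos\Phi_l+P_l(\xi,\m)\sin\Phi_l\bigr],\qquad \Phi_l=2^l\omega\,(\theta+\bm\lambda_l\tr\m).
\end{equation}
Here the $P_l$ are polynomials, the $\bm\lambda_l$ are constant vectors, and $\omega$ is a positive integer. Since $\omega$ is an integer, $H$ is a well-defined smooth function on $\mathbb{R}\times\mathcal{M}$.

\begin{remark}
The mean effect of the $l$th term of \eqref{eq:comp} is inversely proportional to the rate of its phase. This rate depends on the unknown ranges. The compensator therefore responds to the ranges without differentiating or storing any bearing.
\end{remark}

\subsection{Stability analysis}

We show first that \eqref{eq:comp} can imitate any continuous drift. We then show that every path that approximately follows the reference heading is safe and approaches the orbit.

\subsubsection{Averaging}

The next lemma is stated for a general velocity $\bm V$, because it is used again in Section~\ref{sec:static}.

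\begin{lemma}\label{lem:avg}
Let $\bm V(\xi,\m)$ be smooth, and let $Q\subset\Omega\times\mathbb{R}$ be a compact set of pairs $(\p,\xi)$ on which $\bph_i\tr\bm V>0$ for all $i$. Let $g:Q\to\mathbb{R}$ be continuous and let $\delta>0$. Then there is $H$ of the form \eqref{eq:comp} such that every solution of $\dot\y=\bm V$, $\dot\xi=H$ that stays in $Q$ on $[t_1,t_2]$, with $t_2-t_1\le1$, satisfies
\[
\Bigl|\xi(t_2)-\xi(t_1)-\int_{t_1}^{t_2}g\dd t\Bigr|\le\delta .
\]
\end{lemma}

\begin{proof}
\emph{Step 1. Choice of $P_l$ and $\bm\lambda_l$.} Along $\dot\y=\bm V$ we have
\begin{equation}\label{eq:mdot}
\dot\theta=\bph_1\tr\bm V/\rho_1>0,\qquad \dot\ph_i=-(\bph_i\tr\bm V/\rho_i)\,\bph_i .
\end{equation}
Thus $\dot\theta$ and $\m'=\dot\m/\dot\theta$ are smooth functions of $(\p,\xi)$ near $Q$, and they do not depend on $H$.

The map $(\p,\xi)\mapsto(\xi,\m,\m')$ is injective on $Q$. Indeed, $(\xi,\m)$ determines $\bm V\ne\bm0$, and the position component $\bm V/\dot\theta$ of $\m'$ then determines $\dot\theta$. Hence $\dot\m$ is determined, and \eqref{eq:mdot} gives every $\rho_i$. By the Stone--Weierstrass theorem, polynomials in $(\xi,\m,\m')$ are dense in $C(Q)$.

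Let $\mathcal S\subset C(Q)$ be the closed linear span of the functions
\[
\frac{P(\xi,\m)}{1+\bm\lambda\tr\m'},\qquad P\text{ a polynomial},\quad \max_Q|\bm\lambda\tr\m'|\le\tfrac14 .
\]
Their partial derivatives of all orders in $\bm\lambda$ at $\bm\lambda=\bm0$ are uniform limits of finite differences, so they belong to $\mathcal S$. Up to nonzero constants, these derivatives are the products of $P$ with all monomials in $\m'$. Therefore $\mathcal S=C(Q)$.

Approximate $g\dot\theta$ by a finite sum of these functions, and write the numerators as $\frac12\partial_\xi P_l$. With $\nu_l=\dot\theta\,(1+\bm\lambda_l\tr\m')$, we can thus arrange that
\begin{equation}\label{eq:dense}
\Bigl|g-\sum_{l}\frac{\partial_\xi P_l}{2\nu_l}\Bigr|\le\frac\delta2\qquad\text{on }Q .
\end{equation}

\emph{Step 2. Choice of $\omega$.} All estimates below are uniform on $Q$ as $\omega\to\infty$. We have $\dot\Phi_l=2^l\omega\nu_l$ and $\dot\xi=O(\omega^{1/2})$. Put
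\[
W=\sum_l\frac{\sin\Phi_l-P_l\cos\Phi_l}{\sqrt{2^l\omega}\,\nu_l}=O(\omega^{-1/2}).
\]
Differentiating the phases in $W$ gives exactly $H$. Differentiating the coefficients through $\y$ gives $O(\omega^{-1/2})$. Hence
\begin{equation}\label{eq:W}
\dot W=\dot\xi+H\,\partial_\xi W+O(\omega^{-1/2}).
\end{equation}
Expand $H\,\partial_\xi W$ by the product formulas. Its nonoscillating part is
\[
\frac12\sum_l\Bigl[P_l\,\partial_\xi\frac1{\nu_l}-\partial_\xi\frac{P_l}{\nu_l}\Bigr]=-\sum_l\frac{\partial_\xi P_l}{2\nu_l}.
\]
Every other term has the form $A\cos\Psi$ or $A\sin\Psi$. Here $A(\p,\xi)$ is smooth and independent of $\omega$, and $\Psi$ is either $\Phi_l+\Phi_{l'}$, or $\Phi_l-\Phi_{l'}$ with $l>l'$. Since $\nu_l/\dot\theta\in[3/4,5/4]$, in both cases $\dot\Psi=\omega\nu$ for a smooth function $\nu>0$ that is independent of $\omega$. The time derivative of $A/\nu$ is $O(\omega^{1/2})$. One integration by parts therefore shows that each such term has integral $O(\omega^{-1/2})$ over $[t_1,t_2]$.

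Integrating \eqref{eq:W} and using \eqref{eq:dense} proves the lemma for large $\omega$.
\end{proof}

\subsubsection{Safety}

By \eqref{eq:polar}, motion with the reference heading obeys $\mathrm{d}z/\mathrm{d}\theta=G$. We do not need its solutions to be unique.

\begin{lemma}\label{lem:ref}
Suppose Assumption~\ref{as:const} holds. For every $\varepsilon>0$ there is $\Theta>0$ with the following property. Every solution of $\mathrm{d}z/\mathrm{d}\theta=G$ that starts in $K$ at $\theta_0$ stays in $K$, and satisfies $|\rho-r|\le\varepsilon/2$ for $\theta\ge\theta_0+\Theta$.
\end{lemma}

\begin{proof}
Two elements of $I$ differ by less than $\pi$. Thus \eqref{eq:rates} and \eqref{eq:ref} give, on $K'$,
\[
\dot D>0\ \text{ if }w\le d_0,\qquad \dot\rho>0\ \text{ if }d_0\le w<d,\qquad \dot\rho<0\ \text{ if }w>d .
\]
If $D=d_0$ then $w\le d_0$, and if $\rho=B$ then $w>d$. Hence the solution cannot leave $K$.

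On the compact set $K\cap\{w\le d_0\}$, the rate $\mathrm{d}D/\mathrm{d}\theta$ has a positive lower bound, while $D\le B$. So $w$ exceeds $d_0$ after a uniformly bounded angle, and it cannot return to $d_0$. From then on $|\rho-r|=|w-d|$ is nonincreasing. By compactness, it decreases at a uniformly positive rate while it is at least $\varepsilon/2$.
\end{proof}

For fixed $X$, call a continuous function $z(\theta)$ on an interval a \emph{$\delta$-path} if its states lie in $K'$ and
\begin{equation}\label{eq:path}
\Bigl|z(\theta_2)-z(\theta_1)-\int_{\theta_1}^{\theta_2}G\dd\theta\Bigr|\le\delta\qquad\text{whenever }0\le\theta_2-\theta_1\le1 .
\end{equation}

\begin{lemma}\label{lem:robust}
Suppose Assumption~\ref{as:const} holds, let $0<\varepsilon<d-d_0$, and take $\Theta$ from Lemma~\ref{lem:ref}. There is $\delta>0$ such that every $\delta$-path starting in $K$ at $\theta_0$ satisfies $D>\rs$ and $\rho<2B$ throughout, and $|\rho-r|\le\varepsilon$ for $\theta\ge\theta_0+\Theta$.
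\end{lemma}

\begin{proof}
Consider first intervals of length at most $2\Theta$. If the claim fails, there are $\delta_k$-paths, with $\delta_k\to0$, that start in $K$ and violate it at their right endpoints. By \eqref{eq:path}, they lie within $(2\Theta+1)\delta_k$ of functions with Lipschitz constant $\max_{K'}|G|$. Pass to a subsequence along which the initial states and the interval lengths converge. By the Arzel\`a--Ascoli theorem and the uniform continuity of $G$, a further subsequence converges to a solution of $\mathrm{d}z/\mathrm{d}\theta=G$ that starts in $K$. This solution either ends outside $K$, or has $|\rho-r|\ge\varepsilon$ after an angle of at least $\Theta$. Both cases contradict Lemma~\ref{lem:ref}.

At $\theta_0+\Theta$ we have $D\ge d-\varepsilon>d_0$ and $\rho\le r+\varepsilon\le B$. So the state is again in $K$, and the general case follows by induction.
\end{proof}

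\subsubsection{Circumnavigation}

\begin{theorem}\label{thm:one}
Suppose Assumptions~\ref{as:const} and \ref{as:init} hold. For every $n\ge1$ and $\varepsilon>0$ there is a first-order compensator \eqref{eq:comp} with the following property. Under the protocol \eqref{eq:protocol}, every solution exists for all $t\ge0$ and satisfies $D>\rs$ and $|\xi|<\pi/2$. For all sufficiently large $t$,
\[
|\rho-r|\le\varepsilon,\qquad \|\dot\y-\alpha\bph\|\le\varepsilon\alpha .
\]
\end{theorem}

\begin{proof}
Choose $0<\varepsilon'<\min\{\varepsilon,d-d_0\}$ so that $|b^*-\beta_c|\le\varepsilon/2$ on $K'\cap\{|\rho-r|\le\varepsilon'\}$. Let $\delta$ be given by Lemma~\ref{lem:robust} for $\varepsilon'$.

Let $Q$ consist of the pairs $(\p,\xi)$ such that $\p\in K'$ and $\xi$ lies in $I$ at distance at least $\gamma$ from its ends. Apply Lemma~\ref{lem:avg} with $\bm V=\alpha e^{j\xi}\bph_1$, $g=k(b^*-\xi)$ and error $\delta_1$. The constants $k\ge1$ and $\delta_1>0$ are chosen below. We consider a solution for as long as it stays in $Q$.

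\emph{Step 1. The heading tracks $b^*$.} Let $b_{\mathrm m}=(\beta_-+\beta_+)/2$ be the midpoint of $I$. The agent has speed $\alpha$ and $K'$ is compact. Hence $b^*(t)$ and $b_{\mathrm m}(t)$ have a bounded nondecreasing modulus of continuity $\varpi$, which depends on neither $H$ nor the solution.

Put $E(t)=\xi(t)-\xi(0)-\int_0^tg\dd s$. By Lemma~\ref{lem:avg}, $|E(t)-E(t-s)|\le\delta_1(1+s)$. Variation of constants and integration by parts give
\[
\xi(t)=e^{-kt}\bigl[b_{\mathrm m}(0)+E(t)\bigr]+\int_0^tke^{-ks}\bigl[b^*(t-s)+E(t)-E(t-s)\bigr]\dd s .
\]
It follows that
\begin{equation}\label{eq:track}
\bigl|\xi(t)-e^{-kt}b_{\mathrm m}(t)-(1-e^{-kt})b^*(t)\bigr|\le\delta_2:=2\delta_1+\int_0^\infty ke^{-ks}\varpi(s)\dd s .
\end{equation}
Note that $\delta_2\to0$ as $k\to\infty$ and $\delta_1\to0$.

\emph{Step 2. The solution stays in $Q$.} By \eqref{eq:track}, $|\xi-b^*|\le\pi e^{-kt}+\delta_2$. Moreover, $\dot\theta\le\alpha/\rs$ and $|\xi|,|b^*|\le\pi/2-\gamma$. So on any $\theta$-interval of length at most one,
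\[
\int|\tan\xi-\tan b^*|\dd\theta\le\frac1{\sin^2\gamma}\Bigl(\frac{\pi\alpha}{k\rs}+\delta_2\Bigr).
\]
Choose $k$ and $\delta_1$ so that the right-hand side is at most $\delta$ and $\delta_2<\min\{\gamma,\varepsilon/2\}$. Then $z(\theta)$ is a $\delta$-path, and Lemma~\ref{lem:robust} excludes $D=\rs$ and $\rho=2B$. Both $b_{\mathrm m}$ and $b^*$ are at least $2\gamma$ from the ends of $I$, so by \eqref{eq:track} the heading $\xi$ stays more than $\gamma$ from them. Hence the solution remains in $Q$ for all $t\ge0$.

\emph{Step 3. Convergence.} On $Q$ the rate $\dot\theta$ has a positive lower bound, so $\theta\to\infty$. For large $t$, Lemma~\ref{lem:robust} gives $|\rho-r|\le\varepsilon'$, and then $|\xi-\beta_c|\le\varepsilon$. Since $\|\dot\y-\alpha\bph\|\le\alpha|\xi-\beta_c|$, the theorem follows.
\end{proof}

\section{Extension to static feedback}\label{sec:static}

We now remove the last state. We first construct a static protocol, and then show that its loss of tangential speed cannot be reduced when $n\ge4$.

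\subsection{A protocol without a compensator}

The role of $\xi$ is taken over by a very small sideways displacement of the agent from a known line. The sign of this displacement is then amplified into a choice between two directions.

\begin{lemma}\label{lem:ratchet}
Let $\ee_+,\ee_-\in\mathbb U$ with $\ee_+\ne\pm\ee_-$. Let $Q_+,Q_-\subset\Omega$ be disjoint compact sets such that $\bph_i\tr\ee_\pm>0$ on $Q_+\cup Q_-$ for all $i$. For every $\delta>0$ there is a smooth map $\bm F:\mathcal M\to\mathbb U$, with values in the shorter arc between $\ee_-$ and $\ee_+$, such that every solution arc of $\dot\y=\alpha\bm F(\m)$ contained in $Q_\pm$ satisfies
\[
\int\|\bm F-\ee_\pm\|\dd t\le\delta .
\]
\end{lemma}

\begin{proof}
Let $\ee$ be the unit bisector of $\ee_+$ and $\ee_-$. Take Cartesian coordinates $(s,\ell)$ of $\y$ such that $s$ increases along $\ee$ and $\ee_\pm$ has slope $\mathrm{d}\ell/\mathrm{d}s=\pm v_0$, where $v_0>0$. We construct a smooth function $f(\m)$ with $|f|\le v_0$, and let $\bm F$ be the unit vector with slope $f$ and positive $s$-component. Fix disjoint compact neighborhoods $Q_\pm'\subset\Omega$ of $Q_\pm$ on which $\bph_i\tr\ee>0$ for all $i$.

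Let $0<h<1$ and $T=h+h^2$. For $k\in\mathbb Z$, the $k$th \emph{strip} is $kT\le s\le(k+1)T$, and its \emph{nodes} are the numbers $\ell_0\in v_0h(k+2\mathbb Z)$. Thus $\ell_0\pm v_0h$ are nodes of the next strip. For a given $X$, call $\ell_0$ \emph{positive} if $(\y,X)\in Q_+'$ for all $\y$ in the strip with $|\ell-\ell_0|\le5v_0h$. Define \emph{negative} nodes in the same way with $Q_-'$.

\emph{Step 1. A small displacement with the right sign.} Apply Lemma~\ref{lem:avg} with
\[
\bm V=\ee,\qquad Q=(Q_+'\cup Q_-')\times[-4,4],\qquad g=\pm3/h^2\ \text{ on }Q_\pm'\times[-4,4],
\]
and with error $1/2$. Time in that lemma is now $s$. Multiply the resulting $H$ by a smooth cutoff, without changing it on $Q$, so that it has compact support and vanishes for $|\xi|\ge5$.

Let $\ell_0$ be positive. Along the segment $\ell=\ell_0$, $kT\le s\le kT+h^2$, the solution of $\mathrm{d}\xi/\mathrm{d}s=H$ that starts at $-1$ stays in $[-3/2,5/2]$ and ends at a value of at least $3/2$.

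For $kT\le s<kT+h^2$, define
\[
f=\mu H\bigl((\ell-\ell_0)/\mu,\ \m\bigr),\qquad \ell_0\text{ the nearest node},
\]
where $0<\mu<v_0h/5$ and $\mu\sup|H|\le v_0$. Near a positive node, the variable $\xi=(\ell-\ell_0)/\mu$ obeys the preceding equation up to a uniform error $O(\mu)$, because $\m$ is now evaluated at $\ell_0+\mu\xi$. By Gronwall's inequality, for small $\mu$ the solution that starts at $\ell_0-\mu$ ends above $\ell_0+\mu$.

\emph{Step 2. Amplification.} In the rest of the strip, which has length $h$, define
\[
f=v_0\tanh\Bigl(\Lambda\sin\frac{\pi(\ell-\ell_0)}{v_0h}\Bigr).
\]
This expression is the same for all nodes $\ell_0$ of the strip. As $\Lambda\to\infty$, it tends to $v_0$ uniformly on $[\ell_0+\mu,\ \ell_0+v_0h-\mu/2]$. So for large $\Lambda$, a solution that starts above $\ell_0+\mu$ ends above $\ell_0+v_0h-\mu/2$.

To make $f$ smooth, multiply it by a smooth $T$-periodic function of $s$ with values in $[0,1]$ that vanishes near the switching points and equals one outside very short intervals. By Gronwall's inequality, the intervals can be chosen so short that, for every positive node,
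\begin{equation}\label{eq:cell}
\ell(kT)=\ell_0-\mu\quad\Longrightarrow\quad \ell\bigl((k+1)T\bigr)\ge\ell_0+v_0h-\mu .
\end{equation}
The same choices can be made to give the mirror statement for every negative node.

\emph{Step 3. Comparison.} Consider a solution arc in $Q_+$ that crosses $M$ full strips. Since $Q_+$ is bounded, $M=O(1/h)$. At the entrance of each full strip, mark the highest node $\ell_0$ with $\ell_0-\mu\le\ell$. It lies within $2v_0h$ of the agent, so it is positive if $h$ is small. Solutions of the scalar equation $\mathrm{d}\ell/\mathrm{d}s=f$ preserve their order. By \eqref{eq:cell}, the marked node therefore rises by at least $v_0h$ across each strip, and $\ell$ increases by at least $(M-2)v_0h$ across the $M$ strips. Allowing for two incomplete strips, we obtain
\[
\int|v_0-f|\dd s=\int(v_0-f)\dd s\le v_0\bigl(Mh^2+2h+4T\bigr)=O(h).
\]
The implied constant does not depend on $H$, $\mu$ or $\Lambda$. We also have $\|\bm F-\ee_+\|\le|v_0-f|$ and $\mathrm{d}t/\mathrm{d}s\le\sqrt{1+v_0^2}/\alpha$. Hence the claim holds if $h$ is chosen small at the outset. The argument for $Q_-$ is symmetric.
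\end{proof}

To follow the reference heading on average, the agent switches rapidly among finitely many of these feedbacks, with $\theta$ as the clock.

\begin{theorem}\label{thm:static}
Suppose Assumptions~\ref{as:const} and \ref{as:init} hold. For every $n\ge1$ and $\varepsilon>0$ there is a smooth function $b$ on $\mathcal M$ with the following property. Under the static protocol $\dot\y=\alpha e^{jb(\m)}\bph_1$, every solution exists for all $t\ge0$ and satisfies $D>\rs$. For all sufficiently large $t$,
\[
|\rho-r|\le\varepsilon,\qquad \alpha\Bigl(\sqrt{1-\rt^2/r^2}-\varepsilon\Bigr)\le\bph\tr\dot\y\le\alpha .
\]
\end{theorem}

\begin{proof}
Take $\eta\le\min\{\gamma,\varepsilon/4\}$ in \eqref{eq:ref}. Let $J(\m)$ be the set of headings in $I\cap(\beta_--2\eta,\beta_++2\eta)$ whose distance from the ends of $I$ exceeds $\gamma$. On $K'$ it is an open interval that contains $b^*$, and its ends depend continuously on $\m$. By \eqref{eq:polar}, we call $-\tan b$ the \emph{slope} of a direction with heading $b$. Headings in $J$ have slopes bounded by $\cot\gamma$.

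Given $\delta>0$, we construct a protocol whose heading lies in $J$ on $K'$ and whose solution arcs in $K'$ are $\delta$-paths. It has parameters $M$, $N$ and $\delta_1$, which are chosen in this order.

\emph{Step 1. Local feedbacks.} Fix $\m_0\in\m(K')$. The values of $b^*$ at the states in $K'$ with measurement $\m_0$ form a compact subset of $J(\m_0)$. Choose two constant unit vectors whose headings lie in $J(\m_0)$, strictly on opposite sides of this subset. By compactness of $K'$, these properties persist for measurements near $\m_0$.

Hence $\m(K')$ is covered by finitely many open sets $U_a$, each with unit vectors $\ee_a^\pm$ whose headings lie in $J$ on the closure of $U_a$. Their slopes $v_a^\pm$ satisfy $v_a^-<G<v_a^+$ on the compact set $K_a$ of states in $K'$ with measurement in that closure. Define a continuous function $\tau_a:K_a\to(0,1)$ by
\begin{equation}\label{eq:mix}
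G=\tau_av_a^++(1-\tau_a)v_a^- .
\end{equation}
For $l=1,\dots,M$, apply Lemma~\ref{lem:ratchet} with error $\delta_1$ to $\ee_a^\pm$ and the sets
\[
Q_+=\{\p\in K_a:\tau_a\ge l/M\},\qquad Q_-=\{\p\in K_a:\tau_a\le(l-1)/M\}.
\]
We call the resulting feedback the \emph{mode} $(a,l)$.

\emph{Step 2. Switching.} Choose smooth functions $\chi_a\ge0$, compactly supported in $U_a$, whose sum is one on $\m(K')$. Give the mode $(a,l)$ the weight $\chi_a/M$. Number the modes by $\nu=1,2,\dots$, let $v_\nu(\m)$ be the slope of mode $\nu$, and let $S_\nu(\m)$ be the sum of the first $\nu$ weights, with $S_0=0$. Let $\varrho\ge0$ be a smooth $1$-periodic function with mean one that is supported within $1/N$ of the integers. Define
\[
\pi_\nu(\m)=\int_{S_{\nu-1}(\m)}^{S_\nu(\m)}\varrho\Bigl(\frac{N\theta}{2\pi}-u\Bigr)\dd u,\qquad b=-\arctan\sum_\nu\pi_\nu v_\nu .
\]
Since $N$ is an integer, $\pi_\nu$ is a smooth function of $\m$. It vanishes wherever the weight of mode $\nu$ vanishes, so $\pi_\nu v_\nu$ extends smoothly by zero to $\mathcal M$. On $\m(K')$ we have $\sum_\nu\pi_\nu=1$, and hence $b\in J$.

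\emph{Step 3. Solution arcs in $K'$ are $\delta$-paths.} Consider one switching period, in which $\theta$ runs between consecutive multiples of $2\pi/N$. Let $\p_0$ be its initial state. Since the slope is bounded by $\cot\gamma$, the state changes by $O(1/N)$ during the period, uniformly in $\delta_1$.

For fixed $M$ and $N\to\infty$, each mode $(a,l)$ with $\chi_a(\p_0)>0$ is therefore applied alone on an interval, possibly empty, that makes up a fraction $\chi_a(\p_0)/M+o(1)$ of the period. The rest of the period is a fraction $o(1)$. On these intervals, $\tau_a$ and $v_a^\pm$ differ by $o(1)$ from their values at $\p_0$. All these estimates are uniform in $\p_0$ and $\delta_1$.

For large $N$, the arc of mode $(a,l)$ thus lies in its set $Q_+$ if $l+1\le M\tau_a(\p_0)$, and in its set $Q_-$ if $l-2\ge M\tau_a(\p_0)$. At least $M\tau_a(\p_0)-2$ values of $l$ are of the first kind, and at least $M(1-\tau_a(\p_0))-2$ are of the second. On each such arc, Lemma~\ref{lem:ratchet} gives $\int|v_\nu-v_a^\pm|\dd\theta=O(\delta_1)$. Summing over the modes and using \eqref{eq:mix}, we find that the increment $\Delta z$ over the period satisfies
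\[
\Bigl|\Delta z-\frac{2\pi}{N}G(\p_0)\Bigr|\le\frac{2\pi}N\Bigl(\frac CM+o(1)\Bigr)+CM\delta_1 ,
\]
where $C$ is independent of $M$, $N$ and $\delta_1$.

A $\theta$-interval of length at most one consists of at most $N/2\pi$ periods and at most two pieces of length $O(1/N)$. Also, $G$ is uniformly continuous on $K'$. So \eqref{eq:path} holds if we choose $M$ large, then $N$ large, and then $\delta_1$ small.

\emph{Step 4. Conclusion.} Choose $0<\varepsilon'<\min\{\varepsilon,d-d_0\}$ so that $|\rho-r|\le\varepsilon'$ and $\rt\le R$ imply $\sqrt{1-\rt^2/\rho^2}\ge\sqrt{1-\rt^2/r^2}-\varepsilon/2$. Take $\delta$ from Lemma~\ref{lem:robust} for $\varepsilon'$. Then the solution never reaches $D=\rs$ or $\rho=2B$, so it stays in $K'$ for all $t\ge0$. Moreover $\theta\to\infty$, and eventually $|\rho-r|\le\varepsilon'$. Since $b\in J$, \eqref{eq:cone} then gives $|b-\beta_c|\le\arcsin(\rt/\rho)+2\eta$. The speed bound follows from \eqref{eq:rates}.
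\end{proof}

\subsection{The limit of static feedback}

Two configurations can give the same measurement at a point where their desired circles cross. This fact alone is not an obstruction when $\varepsilon>0$, because the two actual orbits might avoid every common measurement. The next lemma rules out this possibility.

\begin{lemma}\label{lem:periodic}
Suppose Assumption~\ref{as:const} holds, and let a static feedback $\bm F$ have tolerance $\varepsilon<d$ and speed range $[\alpha_1,\alpha_2]$.
\begin{enumerate}[(1)]
\item For every initial state in $K$, the $\omega$-limit set is a periodic orbit $\Gamma$ on which $|\rho-r|\le\varepsilon$ and $\alpha_1\le\bph\tr\bm F\le\alpha_2$. In polar coordinates $(\rho,\vartheta)$ about $\cc$, it is the graph of a $2\pi$-periodic $C^1$ function $\rho_\Gamma(\vartheta)$.
\item Let $X_\sigma$, $\sigma\in[\sigma_1,\sigma_2]$, be a continuous family of configurations, and let $\y_1$ be a point with $(\y_1,X_\sigma)\in K$ for all $\sigma$. Suppose that $\rho-r<-\varepsilon$ at $(\y_1,X_{\sigma_1})$ and $\rho-r>\varepsilon$ at $(\y_1,X_{\sigma_2})$. Then, for some $\sigma$, the point $\y_1$ lies on its own $\omega$-limit orbit $\Gamma_\sigma$.
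\end{enumerate}
\end{lemma}

\begin{proof}
(1) The bounds pass to the $\omega$-limit set by continuity. This set therefore contains no equilibrium, and Proposition~\ref{prop:PB} applies. Along $\Gamma$ we have $\dot\vartheta=\bph\tr\bm F/\rho>0$. A simple closed curve winds at most once around $\cc$, so $\Gamma$ is a graph.

(2) Suppose that $\y_1\notin\Gamma_\sigma$ for every $\sigma$. Then none of the solutions from $\y_1$ is periodic. The point $\y_1$ is inside $\Gamma_{\sigma_1}$ and outside $\Gamma_{\sigma_2}$. We reach a contradiction by showing that its side is locally constant in $\sigma$.

Fix $\sigma$. Choose a thin annulus $A=\{|\rho-\rho_{\Gamma_\sigma}(\vartheta)|\le\mu\}$ that does not contain $\y_1$ and on which $\bph\tr\bm F>0$. The solution from $\y_1$ eventually stays in the interior of $A$. Take one full turn of it there, and close this turn with the radial segment between its endpoints. The result is a Jordan curve in $A$, homotopic in $A$ to $\Gamma_\sigma$.

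By continuous dependence, the same construction works for all $\sigma'$ near $\sigma$, with the same annulus and the same ray. Call the resulting curve $C'$. It surrounds the center $\cc_{\sigma'}$, and $\y_1$ lies on the same side of $C'$ as of $\Gamma_\sigma$. Let $O$ be the component of the complement of $C'$ that contains $\y_1$. By Proposition~\ref{prop:PB}, the solution never returns to $O$ after the turn. Since $O$ is open, it is disjoint from $\Gamma_{\sigma'}$.

If $\y_1$ is inside $\Gamma_\sigma$, then the connected set $O$ contains $\cc_{\sigma'}$, so $\y_1$ is inside $\Gamma_{\sigma'}$. If $\y_1$ is outside $\Gamma_\sigma$, then $O$ is unbounded, so $\y_1$ is outside $\Gamma_{\sigma'}$.
\end{proof}

\begin{theorem}\label{thm:limit}
Suppose Assumptions~\ref{as:const} and \ref{as:init} hold, and put $q=R/(R+d)$. Then $\kappa_1=1$, and
\[
\kappa_n=\sqrt{1-q^2}\qquad\text{for all }n\ge4 .
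\]
For $n=2,3$ we have $\sqrt{1-q^2}\le\kappa_n\le\sqrt{1-q^4}$.
\end{theorem}

\begin{proof}
We have $\rt/r\le q$, and $\rt=0$ if $n=1$. So all the lower bounds follow from Theorem~\ref{thm:static}. For the upper bounds, let $n\ge2$, fix $R'\in(0,R)$, and put $r'=R'+d$.

\emph{Step 1. Two indistinguishable configurations.} We construct configurations $X$ and $X'$ that have the same bearings from the origin. Their minimum circles have radius $R'$, and their centers $\cc$ and $\cc'$ have norm $r'$. Let $\Delta$ denote the angle between $\cc$ and $\cc'$.

\emph{Case 1: $n\ge4$.} Take any $\Delta$ with $0<\Delta<\arcsin(R'/r')$. Put $\cc$ and $\cc'$ on two rays from the origin that form this angle. The disk of radius $R'$ about either center cuts a diameter from its own ray and a chord from the other ray. In $X$, targets $1$ and $2$ are the ends of this diameter of the first disk, and the other targets lie on its chord. In $X'$, targets $3$ and $4$ are the ends of the diameter of the second disk, targets $5,\dots,n$ lie between them, and targets $1$ and $2$ lie on its chord.

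\emph{Case 2: $n=2,3$.} In complex notation, let $\x_{1,2}=\cc\pm R'$. If $n=3$, put $\x_3$ where the bisector of the first two bearings meets the segment $\x_1\x_2$. Obtain $X'$ by reflecting $X$ in this bisector and exchanging the labels $1$ and $2$. Then
\[
\arg(\cc'/\cc)=\arg(\x_1\x_2/\cc^2)=\arg(1-R'^2/\cc^2).
\]
A suitable choice of $\arg\cc$ gives $\Delta=\arcsin(R'^2/r'^2)$.

\emph{Step 2. A velocity that suits $X$.} Let a static feedback have tolerance $\varepsilon$ and speed range $[\alpha_1,\alpha_2]$. Below, $o(1)$ refers to $\varepsilon\to0$ and is uniform over all such feedbacks.

The state $(\bm0,X)$ lies in $K$. Let $\Gamma$ be its periodic orbit from Lemma~\ref{lem:periodic}(1). Apply the mean value theorem to $\rho_\Gamma$ on an interval of length $\sqrt\varepsilon$ that starts at the polar angle of the origin. This gives a point $\y_1\in\Gamma$ with $\|\y_1\|=o(1)$ at which $|\mathrm{d}\rho_\Gamma/\mathrm{d}\vartheta|\le2\sqrt\varepsilon$. The velocity $\bm u$ at $\y_1$ therefore satisfies
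\begin{equation}\label{eq:u}
\bm u/\|\bm u\|=-j\cc/r'+o(1),\qquad \|\bm u\|\le(1+o(1))\,\alpha_2 .
\end{equation}

\emph{Step 3. The same velocity occurs for a configuration close to a multiple of $X'$.} Fix $\sigma_0\in(0,1)$ with $(1+\sigma_0)R'<R$ and $(1-\sigma_0)d>d_0$. For $|\sigma-1|\le\sigma_0$, let $X_\sigma$ consist of the points
\[
\y_1+\sigma\|\x_i'\|\,\ph_i(\y_1,X),\qquad i=1,\dots,n .
\]
At $\y_1$, every $X_\sigma$ gives the same measurement as $X$, and hence the same velocity $\bm u$.

As $\varepsilon\to0$, the state $(\y_1,X_\sigma)$ tends to $(\bm0,\sigma X')$, uniformly in $\sigma$. At the limit state,
\[
\rt=\sigma R'<R,\qquad \rho=\|\sigma\cc'\|=\sigma r'<B,\qquad D\ge\sigma d>d_0,\qquad \rho-r=(\sigma-1)d .
\]
So Lemma~\ref{lem:periodic}(2) applies for small $\varepsilon$, and $\y_1\in\Gamma_\sigma$ for some $\sigma$. For this configuration, $\bph=-j\cc'/r'+o(1)$ at $\y_1$. Lemma~\ref{lem:periodic}(1) and \eqref{eq:u} now give
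\[
\alpha_1\le\bph\tr\bm u\le\bigl(\cos\Delta+o(1)\bigr)\alpha_2 .
\]
Hence $\kappa_n\le\cos\Delta$. In Case 1 let $\Delta\to\arcsin(R'/r')$, and in both cases let $R'\to R$.
\end{proof}

Theorems~\ref{thm:one}, \ref{thm:static} and \ref{thm:limit} together answer the first problem of Section~\ref{sec:pre}.

\begin{corollary}
Under Assumptions~\ref{as:const} and \ref{as:init}, the least sufficient order is zero if $n=1$, and one if $n\ge2$.
\end{corollary}

\begin{remark}
Three points concern the scope of these results.
\begin{enumerate}[(1)]
\item For $n\ge2$, no static feedback has tolerance zero in the sense of Definition~\ref{def:solve}. By Lemma~\ref{lem:periodic}(1), both desired circles of Step 1 would be periodic orbits. The same nonzero velocity at the origin would then be tangent to both.
\item Theorem~\ref{thm:limit} concerns the instantaneous tangential speed, in the worst case over all initial states in $K$. The periodic orbit found in its proof need not be attracting.
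\item Theorems~\ref{thm:one} and \ref{thm:static} are existence results. The speed of the agent is exactly $\alpha$, but its heading may change rapidly. We give no bounds on the gains, the acceleration or the tolerable measurement noise.
\end{enumerate}
\end{remark}

\section{Numerical example}\label{sec:example}

We evaluate the bound for the data used in \cite{wang}; no closed-loop simulation is reported. The four targets are $(-2,0)$, $(4,5)$, $(2,0)$ and $(1,1)$, with $d=0.4$ and $\alpha=5$. The first two targets span a diameter of the minimum circle, so $\rt=\sqrt{61}/2$. Taking this value for $R$ gives $q\approx0.907$ and $\kappa_4\approx0.421$.

For all configurations in $K$, a single static feedback of speed $5$ can thus hold the distance within any prescribed positive tolerance while eventually keeping the tangential speed in $[2.10,5]$. When the tolerance is small enough, no static feedback can guarantee the range $[2.11,5]$. With one compensator state, the range $[5-\varepsilon,5]$ can be guaranteed for every $\varepsilon\in(0,5)$.

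\section{Conclusion and future works}\label{sec:con}

This paper has studied what dynamic compensation contributes to safe minimum circle circumnavigation, for stationary targets with known bounds, exact measurements, an initial safety margin and arbitrarily small positive errors. In this setting, (i) safety and the enclosing distance need no compensator; (ii) the tangential speed needs a compensator as soon as there are two targets, and one state is enough for any number of targets; and (iii) for four or more targets, the best speed ratio of static feedback in the limit of small tolerance is exactly $\sqrt{1-R^2/(R+d)^2}$.

The exact values of $\kappa_2$ and $\kappa_3$ remain open. Other questions are the static limit for the time-averaged tangential speed, and the least order when the acceleration must also be close to that of uniform circular motion.

\end{document}
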